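# Hiding the Unknown: Control Refinement for Contracting Stochastic Cascades under Small Measurable Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-simulation relations transfer a controller from a nominal model to an uncertain system, but they give up satisfaction probability at every step. We show that this accumulation can be almost entirely avoided, even if the model error has no parametric form and no continuity in the state. We consider cascades of $N$ subsystems with smooth, contracting nominal dynamics. The true noise densities are time invariant and have relative error of size $\eta$. The error is smooth in the noise variable, merely measurable in the subsystem's state, and has $s$ derivatives in an $m$-dimensional input. For $s>m/2$ and a fixed positive state tolerance, we construct local state mappings that serve all controllers and specifications at once. Over $T$ steps they lose probability $O(\eta\sqrt{N\log(2NT/\eta)})$ for regular bounded noise, and $\eta\sqrt N\,\mathrm{polylog}(2NT/\eta)$ for Gaussian mixture noise. For bounded noise, small $\eta$ and a known first transition, a polylogarithmically growing number of independent samples gives any prescribed loss over the infinite horizon. The threshold $m/2$ is sharp: below it, there are systems on which every refinement that leaves the inputs unchanged loses at least a constant times $\min\{1,\eta\sqrt N\,T^{1/2-s/m}\}$.

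## I. Introduction

Controllers for safety-critical systems are designed on models, and must then run for a long time on systems that differ from those models. Consider a delivery robot whose slip depends on the ground beneath it. The slip may be small everywhere, yet change abruptly from place to place, and both its mean and its distribution may be unknown. How long does a guarantee proved on the model remain valid for the robot?

Approximate simulation relations answer such questions by coupling the system to its model [3]–[5]. Schön, van Huijgevoort, Haesaert and Soudjani introduced sub-simulation relations so that the refined controller need not know the true parameters [2]. They extended these relations to networks with Gaussian mixture noise in [1], which is our starting point. Two limitations remain. First, an error of size $\eta$ costs probability of order $\eta$ per subsystem and step, so the bound grows like $\eta NT$. A better analysis of the same state mapping cannot remove the growth: for a constant shift of a Gaussian mean, the path laws are at distance of order $\min\{1,\eta\sqrt{NT}\}$. Second, the uncertainty is described by a parametric model. Nonparametric approaches such as [7] rely instead on Lipschitz constants of the transition kernel. If one specification is fixed in advance, the error can also be treated as an adversary during synthesis [6]. That is a different task from refining every nominal controller, which is the one studied here.

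We remove the parametric model and reduce the dependence on $T$ to a logarithmic or polylogarithmic one. In exchange, we need contracting nominal dynamics and a positive state tolerance, neither of which [1] needs. The state mapping uses this tolerance in two ways. It conceals the exact state from the controller, which averages out the roughness of the unknown dynamics. It also conceals a randomized running statistic, which absorbs the remaining error instead of passing it on at every step.

The construction borrows several ideas. Conditioning on a sufficient statistic to remove a parameter is classical [8], and [9] conditions on a randomly perturbed statistic. Our perturbation is the Laplace mechanism [10], and the independence of output and internal state is modeled on Burke's theorem [11]. We use the analyticity of hidden Markov filters [12] in a quantitative form, together with a coupling for chains with long memory [13] and canonical paths [14]. Source-independent conversions between random processes appear in [15], without our causality and distortion constraints. The lower bound is a fingerprinting argument [16], and a similar smoothness threshold occurs in the comparison of statistical experiments [17]. All the forms of these tools that we need are proved below.

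Sec. II states the problems. Sec. III constructs the refinement for bounded noise, and Sec. IV treats Gaussian mixtures. Sec. V determines the regularity needed in the input, and Sec. VI gives an example. Proofs are in the appendix.

## II. Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm and $\langle j\rangle=1+|j|$. For network states, $\|x\|=\max_i|x^i|$. Total variation and relative entropy are denoted by TV and KL. Functions in $C^s$ have $\lceil s\rceil-1$ derivatives, the highest being Hölder of order $s-\lceil s\rceil+1$. Throughout, $d,m\ge1$ and $k:=3d+6$.

### A. Networks with unknown noise laws

Subsystem $i\in\{1,\dots,N\}$ has state $x^i_t\in\mathbb R^d$ and evolves as

$$x^i_{t+1}=f^i(x^i_t,e^i_t)+r^i_t,\qquad e^i_t=(x^1_t,\dots,x^{i-1}_t,u_t).\tag{1}$$

The signal $e^i_t$ collects its internal and external inputs. Given the past, the residuals $r^i_t$ are independent, with densities

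$$p^i(r\mid x,\omega)=\nu^i(r)\big(1+h^i(x,\omega,r)\big),\qquad x=x^i_t,\quad \omega=\omega^i(e^i_t)\in[0,1]^m.\tag{2}$$

The initial state and the Borel maps $f^i,\nu^i,\omega^i$ are known. The Borel functions $h^i$ are unknown, and the *nominal model* has $h^i=0$. We measure the error by

$$[h](r):=\sup_x\ \max_{|\alpha|\le k}\ \|\partial_r^\alpha h(x,\cdot,r)\|_{C^s([0,1]^m)}.$$

This imposes no regularity in $x$. The network (1) is a cascade. Cycles can be merged into single subsystems, which increases $d$.

### B. Nominal dynamics and noise

Fix $\rho\in(0,1)$ and $\Lambda\ge1$.

**Assumption 1.** The network map $f$ satisfies $\|f(x,u)-f(x',u)\|\le\rho\|x-x'\|$ and $\|f(0,u)\|\le\Lambda$, and $\|x_0\|\le\Lambda$. The derivatives of $f^i$ in its own state, of orders $1$ to $d+2$, are bounded by $\Lambda$.

**Assumption 2.** Each nominal noise density is a mixture $\nu=\sum_{a\in A}\nu_a\varphi_a$ with positive weights and $|A|\le\Lambda$. The densities $\varphi_a$ satisfy $\|\varphi_a\|_{C^k}\le\Lambda$. Their supports lie in $\{|r|\le\Lambda\}$ and have diameter at most $\tau$. Call two labels *adjacent* if their supports intersect. There is a label $a_*$ to which every $a$ is joined by a simple path of adjacent labels $b$, all with $\nu_b\ge\nu_a/\Lambda$.

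By a partition of unity, every compactly supported $C^k$ density with connected positivity set satisfies Assumption 2 for any $\tau>0$ and some $\Lambda$.

We write $K$ for constants of the form $C\Lambda^C$, where $C$ depends only on $d,m,s,\rho$. Their values may change from line to line. Put

$$R_0=\frac{3\Lambda}{1-\rho},\qquad D=\{|x|\le R_0\},\qquad Q=[-2R_0,2R_0]^d .$$

Under both assumptions, all subsystem states stay in $D$.

### C. Control refinement

An *abstract controller* is any causal randomized policy that chooses $\hat u_t$ from the abstract states $\hat x_0,\dots,\hat x_t$ and its own past. A *refinement* starts at $\hat x_0=x_0$ and applies $u_t=\hat u_t$. After observing $x_{t+1}$, it produces $\hat x_{t+1}$ by a causal randomized rule, its *state mapping*. This rule depends neither on $h$ nor on the controller. The refinement is *local* if subsystem $i$ uses only its own concrete and abstract states and inputs, and private randomness.

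**Definition 1.** A refinement has *precision* $\varepsilon$ and *loss* $\delta$ over horizon $T\le\infty$ for a class of errors if, for every error in the class and every abstract controller,

$$\mathrm{TV}\big(\mathrm{law}(\hat x,\hat u),\ \text{nominal closed-loop law}\big)+\mathbb P\Big(\sup_{t\le T}\|x_t-\hat x_t\|>\varepsilon\Big)\le\delta .$$

Suppose the nominal closed loop satisfies a measurable specification with probability $p$. Then the true system satisfies its $\varepsilon$-enlargement with probability at least $p-\delta$. The specification need not decompose over the subsystems.

### D. Problem statement

> **Problem 1.** For errors of size $\eta$, construct a local refinement whose loss grows as slowly as possible in $T$ and $N$.

> **Problem 2.** Determine how much regularity in the state and in the input this requires.

## III. Refinement for Networks of Unknown Systems

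We describe one subsystem and omit its index.

### A. Labels and the state mapping

At each step, the state mapping does the following.

1. It computes $r_t=x_{t+1}-f(x_t,e_t)$ and draws a *label* $a_t$, equal to $a$ with probability $\nu_a\varphi_a(r_t)/\nu(r_t)$.
2. It converts $a_t$ into an equal or adjacent label $z_t$.
3. It draws $\hat r_t\sim\varphi_{z_t}$ and sets $\hat x_{t+1}=f(\hat x_t,\hat e_t)+\hat r_t$, where $\hat e_t$ is formed from the abstract states.

Then $|r_t-\hat r_t|\le2\tau$, so Assumption 1 gives

$$\sup_t\|x_t-\hat x_t\|\le\frac{2\tau}{1-\rho}\quad\text{almost surely}.\tag{3}$$

It remains to make the $z_t$ nearly i.i.d. with law $(\nu_a)$.

### B. Converting the labels

A *history* is a word $w=(e_0,a_0,\dots,e_t,a_t)$ whose signals have their upstream states in $D$. For distinct histories of equal length with the same signals, put $\mathrm{dist}(w,w')=\gamma^\ell$, where $\ell$ is the number of final labels they share. Here

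$$\gamma=\rho^{1/4},\qquad\gamma_1=\frac{1+\gamma}2,\qquad\lambda=\frac{1-\gamma}{100\Lambda^2}.$$

A *feature map* is a measurable map $\Phi$ from histories to $\ell^1(I)$, with $I$ countable, such that

$$\|\Phi(w)\|_1\le\lambda,\qquad\|\Phi(w)-\Phi(w')\|_1\le\lambda\,\mathrm{dist}(w,w').\tag{4}$$

We will show that the conditional law of $a_t$ has the form

$$\mathbb P(a_t=a\mid\text{past})=\nu_a\exp\langle\Theta,\Phi(w_{t-1},e_t,a)\rangle,\qquad\|\Theta\|_\infty\le\tfrac12,\tag{5}$$

with $\Phi$ known and $\Theta$ unknown. It is part of (5) that these numbers sum to one for every history. The "past" includes the converter's randomness, but not the residuals.

A *mask* is an element of $\mathbb R^I$. Let $\Pi_\Theta$ be the product law whose $\kappa$th factor has density $\frac12(1-\Theta_\kappa^2)\exp(\Theta_\kappa S-|S|)$.

We also need a coupling of $(\nu_a)$ with nearby probability vectors $q$. Using the paths of Assumption 2, define

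$$F_q(b,b')=\sum_a(q_a-\nu_a)\big(\mathbf 1\{\text{path of }a\text{ steps }b\to b'\}-\mathbf 1\{\text{path of }a\text{ steps }b'\to b\}\big).$$

Set $C_q(b,b')=F_q(b,b')_+$ for $b\ne b'$, and $C_q(b,b)=\nu_b-\sum_{b'\ne b}C_q(b',b)$.

**The converter.** It has a parameter $L$ and keeps a queue of $2L$ masks. At time $t$ it does the following.

1. Overwrite all but the $L$ most recent labels of $w_{t-1}$ by $a_*$. Let $\xi_a$ be the feature vector of this word extended by $(e_t,a)$.
2. Remove the mask $S$ at the head of the queue. Put $B=S+\xi_{a_t}$ and
$$q_a\propto\nu_a\exp\sum_\kappa\big(|B_\kappa|-|B_\kappa-\xi_{a,\kappa}|\big).$$
3. Output $z_t\sim C_q(a_t,\cdot)/q_{a_t}$.
4. Independently draw $a'\sim q$, and append $S'=B-\xi_{a'}$ to the queue.

None of these steps uses $\Theta$. An *environment* is a rule that generates $e_t$ from $z_0,\dots,z_{t-1}$ and an independent random seed.

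**Proposition 1 (Conversion).** *Let Assumption 2 and (4) hold. Then $z_t$ is always equal or adjacent to $a_t$. Suppose also that (5) holds, and start the converter at any time, from any history, with independent masks of law $\Pi_\Theta$. For every environment and every value of its seed:*

*(a) The next $T$ outputs are within $2T\gamma_1^{L-1}$ in total variation of i.i.d. labels with law $(\nu_a)$.*

*(b) If $\Phi$ does not depend on earlier labels, a queue of one mask gives exactly i.i.d. outputs for all time.*

The true converter cannot draw its masks from $\Pi_\Theta$, and uses $\Pi_0$ instead. The price of this substitution is paid only once per mask.

### C. The law of the labels

The next result is the reason that no regularity in the state is needed.

**Proposition 2 (Exponential form).** *Let Assumptions 1 and 2 hold, with $s>m/2$ and $\sup_r[h](r)\le\eta$. Suppose that $K\eta\le1$ and that the first residual has law $\nu$. Then (5) holds in every environment, with a feature map that depends only on the nominal model and with $\|\Theta\|_2\le K\eta$. For errors that do not depend on $x$, the feature map can be chosen independent of earlier labels.*

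### D. Global guarantees

**Theorem 1 (Bounded noise).** *Let Assumptions 1 and 2 hold, with $s>m/2$ and $\eta\in(0,1]$. Consider all errors with $\sup_r[h^i](r)\le\eta$, and put $\varepsilon=2\tau/(1-\rho)$.*

*(a) For every finite $T$, there is a local refinement with precision $\varepsilon$ and loss*
$$\delta=K\eta\sqrt{N\log(2NT/\eta)}.$$

*(b) For the errors that do not depend on $x$, there is a local refinement with precision $\varepsilon$ and loss $K\eta\sqrt N$ over the infinite horizon.*

Data extend part (a) to the infinite horizon. A *sample* for subsystem $i$ is a triple $(x,\omega,r)$ with $(x,\omega)$ uniform on $Q\times[0,1]^m$ and $r\sim p^i(\cdot\mid x,\omega)$. Samples are independent and come from experiments separate from the controlled run.

**Theorem 2 (Infinite horizon from data).** *In the setting of Theorem 1(a), suppose that $K\eta\le1$ and that the first residuals have their nominal laws. There are $c=c(d,m,s)>0$ and $C'$, depending also on $\rho$, $\Lambda$ and the smallest weight $\nu^i_a$, with the following property. Let $\delta\in(0,1)$, and suppose that by each time $t$ every subsystem has at least*

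$$n(t)=\Big(C'N\delta^{-2}\log^2\frac{N(t+2)}\delta\Big)^{1/c}$$

*samples. Then there is a local refinement with precision $\varepsilon$ and loss $\delta$ over the infinite horizon. Probabilities include the sampling. If the first residuals are not nominal, the loss is at most $\delta+\eta\sqrt N$.*

In particular, a number of offline samples polylogarithmic in $T$ suffices for $T$ steps. This is so although no finite number of samples determines $h$ uniformly in the state.

## IV. Refinement for Gaussian Mixture Models

For unbounded noise, the relative error may grow in the tails.

**Theorem 3 (Gaussian mixtures).** *Let Assumption 1 hold, with $s>m/2$ and $\varepsilon,\eta\in(0,1]$. Let each $\nu^i$ be a Gaussian mixture whose means have norm at most $\Lambda$ and whose covariance eigenvalues lie in $[1/\Lambda,\Lambda]$. Consider all errors with*

$$[h^i](r)\le\eta\,(1+|r|)^{k+2}\exp(\eta|r|^2).\tag{6}$$

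*For every finite $T$, there is a local refinement with precision $\varepsilon$ and loss*

$$\delta=C\eta\sqrt N\,\Big(\frac{1+\log(NT/\eta)}\varepsilon\Big)^{C},$$

*where $C$ depends only on $d,m,s,\rho,\Lambda$.*

Condition (6) covers mixtures whose parameters are unknown functions of $(x,\omega)$. Suppose that, for each $x$, the relative errors of the weights and the errors of the means and covariances have $C^s$ norm at most a small $\eta_1$. Then

$$h=\sum_j w_j(r)\big(\exp Q_j-1\big),$$

where $w_j$ is the nominal posterior weight of component $j$. Each $Q_j$ is a quadratic polynomial in $r$ whose coefficients have $C^s$ norm $O(\eta_1)$. Since $\sum_j|\partial^\alpha w_j|\le C(1+|r|)^{|\alpha|}$, condition (6) holds with $\eta=O(\eta_1)$. An unknown drift is the special case of a common shift of all means.

## V. Regularity in the Input

The controller never sees the exact state, but it does know the input. This makes some regularity in the input necessary.

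**Theorem 4 (Lower bound).** *Let $d=1$, $f\equiv0$, $x_0=0$ and $\omega^i=u^i\in[0,1]^m$. Let all subsystems have the same symmetric nominal density $\nu$, with positive mass on $\{|r|>1\}$. Let $s>0$ and $\eta\in(0,1]$. Consider the errors that do not depend on $x$ and satisfy $\sup_r[h^i](r)\le\eta$. Every refinement, local or not, with precision $\varepsilon\le1$ over a finite horizon $T$ has loss*

$$\delta\ge c\,\min\Big\{1,\ \eta\sqrt N\,\max\big(1,T^{1/2-s/m}\big)\Big\},$$

*where $c>0$ depends only on $\nu,m,s$.*

The theorem applies to both bounded and Gaussian noise. The worst-case growth in $T$ is therefore at most polylogarithmic for $s>m/2$ and polynomial for $s<m/2$. The factor $\eta\sqrt N$ in Theorems 1 and 3 is also necessary.

Theorem 4 concerns the interface $u=\hat u$, which is the one used in [1]. An interface that rounds the inputs escapes it.

**Corollary 1 (No regularity in state or input).** *Let $\omega^i=u^i\in[0,1]^m$, and let $f$ be $\Lambda$-Lipschitz in $u$ for the maximum norm. Replace the $C^s$ norm in the definition of $[h]$ by the supremum norm. Let the interface round each input to the grid of mesh $1/M$, for an integer $M\ge1$. Then Theorems 1 and 3 hold with $\eta$ replaced by $C_mM^m\eta$, provided this is at most one, and with the precision increased by $\Lambda/((1-\rho)M)$.*

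## VI. Example

The package delivery model in [1] has two-component Gaussian mixture noise and nominal dynamics

$$f(x,u)=\big(0.9x^1+0.6\sin(0.1x^2)+1.7\bar\theta u^1,\ \ 0.9x^2+1.7u^2\big).$$

Its state Jacobian has norm at most $0.96$. Errors in $\bar\theta$ and in the mixture means shift the residual by an affine function of $u$. Theorem 3 therefore applies, with $N=1$ and $d=m=2$ after rescaling the input.

It still applies if we add an arbitrary measurable slip $g(x)$ of size $O(\eta)$, and let the weights and covariances vary measurably with position by $O(\eta)$. For fixed $\varepsilon$ and $\delta$, the guarantee then lasts for $\exp(\eta^{-c})$ steps as $\eta\to0$, for some $c>0$. The per-step bound lasts for order $1/\eta$ steps. This comparison is asymptotic, and we claim no numerical gain at the parameter values of [1].

## VII. Conclusion

For contracting cascades, a small time-invariant model error need not be paid for at every step, however irregularly it depends on the state. When inputs are passed on unchanged, the required smoothness in the input has threshold $m/2$.

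The constants are large and the masks have countably many coordinates, so an efficient implementation remains to be found. We also leave open the borderline case $s=m/2$, local refinements inside cycles, and whether the logarithm in Theorem 1(a) is necessary.

## Appendix

### A. Proof of Proposition 1

*The coupling.* The net outflow of $F_q$ at $b$ is $q_b-\nu_b$. Hence $C_q$ has row sums $q$ and column sums $(\nu_a)$, and it is supported on equal or adjacent labels.

A path uses at most two edges at a vertex $z$. There are at most $\Lambda$ paths, and the path of $a$ visits $z$ only if $\nu_a\le\Lambda\nu_z$. Therefore

$$\sum_{b\ne z}\frac{|C_q(b,z)-C_{\tilde q}(b,z)|}{\nu_z}\le2\Lambda^2\max_a\frac{|q_a-\tilde q_a|}{\nu_a}.\tag{7}$$

The converter has $q_a/\nu_a\in[\exp(-2\lambda),\exp(2\lambda)]$. Taking $\tilde q=(\nu_a)$ in (7) shows that the diagonal of $C_q$ is nonnegative. The converter is thus well defined, and the adjacency claim follows.

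**Lemma 1 (One step).** *Fix the vectors $\xi_a$. Let $S\sim\Pi_\Theta$ be independent of a label $a_t$ with law $p_a=\nu_a\exp\langle\Theta,\xi_a\rangle$. Then $S'$, $a'$ and $z_t$ are independent, with laws $\Pi_\Theta$, $p$ and $(\nu_a)$. Given $(S',z_t)=(S',z)$, the label $a_t$ has law*

$$W(a\mid S',z)=\sum_{a'}p_{a'}\frac{C_{q^{a'}}(a,z)}{\nu_z},\qquad q^{a'}_a\propto\nu_a\exp\sum_\kappa\big(|S'_\kappa|-|S'_\kappa+\xi_{a',\kappa}-\xi_{a,\kappa}|\big).$$

*Proof.* For $\xi\in\ell^1$, the law of $S+\xi$ has density

$$\exp\Big(-\langle\Theta,\xi\rangle+\sum_\kappa(|B_\kappa|-|B_\kappa-\xi_\kappa|)\Big)$$

with respect to $\Pi_\Theta(dB)$. This is immediate for finitely supported $\xi$, and follows in general by bounded convergence against continuous cylinder functions.

In the joint law of $(B,a_t)$, the factors $\exp(\pm\langle\Theta,\xi_a\rangle)$ cancel. So $q$ is the conditional law of $a_t$ given $B$. Consequently $(B,a')$ has the law of $(B,a_t)$, and $(S',a')$ has the law of $(S,a_t)$.

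Given $(B,a')$, the pair $(a_t,z_t)$ has law $C_q$, whose second marginal is always $(\nu_a)$. This proves the independence. Substituting $B=S'+\xi_{a'}$ gives $W$. ∎

Part (b) follows by induction: given the seed and the past outputs, the single mask always has law $\Pi_\Theta$, and the law of the next label is determined.

For part (a), fix the seed, so that the signals are functions of the past outputs.

*Truncating the source.* Replace the source by the one whose next label has law $\nu_a\exp\langle\Theta,\xi_a\rangle$. By (4), this costs at most $\lambda\gamma^L\le\gamma_1^{L-1}$ in total variation per step. The variable

$$Y_t=(\text{past outputs},\ \text{last }L\text{ labels},\ \text{queue})$$

is now a Markov chain. Denote its kernel by $\mathcal K_t$.

*A process with fresh masks.* Let $Y^*_t$ be the same process, except that each step discards the head of the queue and uses a fresh mask from $\Pi_\Theta$. It still appends $S'_t$ to the queue. By Lemma 1, its pairs $(S'_t,z_t)$ are i.i.d. with law $\Pi_\Theta\otimes(\nu_a)$. We may generate these pairs first and then generate the labels successively from $W$.

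Suppose two histories give vectors $\xi_a$ that differ by at most $b\le\lambda$ in $\ell^1$, for every $a$. Their laws $p$ differ by at most $b$ in total variation. The exponents defining $q^{a'}$ differ by at most $2b$, so $|q^{a'}_a-\tilde q^{a'}_a|\le5b\nu_a$. By (7), the kernels $W$ differ by at most $11\Lambda^2b$.

Thus, for histories sharing their last $\ell$ labels and for all $(S',z)$,

$$\mathrm{TV}(W,\widetilde W)\le\mu\gamma^\ell,\qquad\mu:=11\Lambda^2\lambda\le1-\gamma_1.\tag{8}$$

*The head of the queue is nearly fresh.* Let $\bar Y_t$ be $Y^*_t$ with the head of its queue replaced by an independent mask. By construction, applying $\mathcal K_t$ to $\bar Y_t$ gives the law of $Y^*_{t+1}$. We claim that

$$\mathrm{TV}(Y^*_t,\bar Y_t)\le\gamma_1^{L-1}.\tag{9}$$

If the head is an initial mask, it is already independent of everything else. Otherwise it is $S'_{t_0}$, where $t_0=t-2L$.

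Run a second copy of the fresh process with the same pairs $(S',z)$, except that $S'_{t_0}$ is resampled. Let the labels agree before $t_0$, and couple them maximally afterwards. Let $D_j$ be the distance between the two histories before step $j$. By (8), the labels at step $j>t_0$ differ with conditional probability at most $\mu D_j$. Hence

$$\mathbb E D_{j+1}\le(\gamma+\mu)\,\mathbb E D_j\le\gamma_1\mathbb E D_j,\qquad D_{t_0+1}\le1.$$

The probability of a disagreement among the last $L$ labels at time $t$ is therefore at most $\mu\gamma_1^{L-1}/(1-\gamma_1)\le\gamma_1^{L-1}$. The second copy, with the first copy's $S'_{t_0}$ placed at the head of its queue, has the law of $\bar Y_t$. This proves (9).

Since $\mathcal K_t$ contracts total variation, (9) gives

$$\mathrm{TV}(Y_{t+1},Y^*_{t+1})\le\mathrm{TV}(Y_t,Y^*_t)+\gamma_1^{L-1}.$$

The two processes start with the same law, and the fresh one has i.i.d. outputs. Summing over $T$ steps and adding the truncation error proves (a). ∎

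### B. Proof of Proposition 2

Let $\mathcal B$ be the Banach space of $C^{d+2}$ functions on $\mathbb R^d$ supported in $D$. For a signal $e$ and a label $a$, define operators on $\mathcal B$ by

$$P_{e,a}g(y)=\int g(x)\,\varphi_a(y-f(x,e))\,dx,$$

$$E_{e,a}g(y)=\int g(x)\,\varphi_a(y-f(x,e))\,h\big(x,\omega(e),y-f(x,e)\big)\,dx .$$

**Lemma 2 (Linear expansion).** *For every $\beta\in(0,1]$, there are a countable set $J$, operators $E^\kappa_{e,a}$ independent of $h$, and coefficients $\theta_\kappa$ independent of $(e,a)$, such that*

$$E_{e,a}=\sum_{\kappa\in J}\theta_\kappa E^\kappa_{e,a},\qquad\|\theta\|_2\le K\eta/\beta,\qquad\sup_{e,a}\sum_\kappa\|E^\kappa_{e,a}\|\le\beta .$$

*Proof.* We first expand in $\omega$. Consider the $L^2$ projection onto piecewise polynomials of degree less than $s$ on the dyadic cubes of level $\ell$. It approximates $g\in C^s$ uniformly within $C2^{-\ell s}\|g\|_{C^s}$.

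Expand the differences of successive projections in monomials rescaled to each cube. Put $\alpha=(s-m/2)/2>0$. At level $\ell$, multiply the coefficients by $2^{\alpha\ell}$ and divide the monomials by the same factor. This gives $g=\sum_ng_nb_n$, where

$$\sup_\omega\sum_n|b_n(\omega)|\le C,\qquad|g_n|\le C2^{(\alpha-s)\ell}\|g\|_{C^s}\quad\text{at level }\ell.$$

There are at most $C2^{m\ell}$ indices at level $\ell$. Each $g_n$ is the integral of $g$ against a fixed function bounded by $C2^{(m+\alpha)\ell}$.

Apply this expansion to $\varphi_ah$, and call the coefficients $H_{a,n}(x,r)$. Since $m+2\alpha-2s=-2\alpha$,

$$\sum_a\sum_{n\text{ at level }\ell}\sup_x\|H_{a,n}(x,\cdot)\|_{C^k}^2\le K\eta^22^{-2\alpha\ell}.$$

Next let $(\psi_j)_{j\in\mathbb Z^d}$ be the real orthonormal trigonometric basis of $L^2(Q)$. Set

$$\theta_{a,n,l,j}=\langle l\rangle^{-1}\langle j\rangle^{k-1}\int_{Q\times Q}H_{a,n}(x,r)\,\psi_l(x)\psi_j(r)\,dx\,dr .$$

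Parseval's identity uses only boundedness in $x$ and smoothness in $r$. It gives

$$\sum_{a,l,j}\ \sum_{n\text{ at level }\ell}\langle l\rangle^2\langle j\rangle^2\,\theta_{a,n,l,j}^2\le K\eta^22^{-2\alpha\ell}.\tag{10}$$

Let $\zeta$ be a smooth cutoff, equal to one on $\{|r|\le\Lambda\}$ and supported in $\{|r|\le2\Lambda\}$. Define

$$E^{a',n,l,j}_{e,a}g(y)=\mathbf 1\{a=a'\}\,\langle l\rangle\langle j\rangle^{1-k}\,b_n(\omega(e))\int g(x)\,\psi_l(x)\,(\zeta\psi_j)(y-f(x,e))\,dx .$$

This function is supported in $D$, because $\rho R_0+3\Lambda=R_0$. Differentiate it up to $d+2$ times in $y$, and integrate by parts $d+2$ times in $x$. The derivatives fall on $g$, $f$ and $\zeta\psi_j$, and never on $h$. We obtain

$$\|E^{a',n,l,j}_{e,a}\|\le K|b_n(\omega(e))|\,\langle l\rangle^{-d-1}\langle j\rangle^{2d+5-k}=K|b_n(\omega(e))|\,\langle l\rangle^{-d-1}\langle j\rangle^{-d-1}.$$

These bounds sum to at most $K$, uniformly in $(e,a)$, so the series $\sum\theta_\kappa E^\kappa_{e,a}g$ converges in $\mathcal B$. Its sum is $E_{e,a}g$, since convergence of the Fourier expansion in $L^2(Q\times Q)$ implies convergence of the corresponding integrals in $L^1(dy)$. Rescaling the operators by $\beta/K$ and the coefficients by $K/\beta$ completes the proof. ∎

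*The filter.* Condition on the environment's seed and the converter's randomness. The signals are then functions of the labels. Let $\pi(w)$ be the density of $x_{t+1}$ given the history $w$ ending at time $t$. At $t=0$, it is $\varphi_{a_0}(\cdot-f(x_0,e_0))$.

For a function $F$ of histories, let $F^-(w)$ be its value with the last step deleted. Write $P(w)=P_{e_t,a_t}$ and $E(w)=E_{e_t,a_t}$. At $t=0$, set $F^-=0$ and $E=0$. Bayes' rule gives

$$\mathbb P(a_t=a\mid\text{past})=\nu_a\big(1+\iota(w_{t-1},e_t,a)\big),\qquad\iota=\int E\pi^-,$$

$$\pi=\frac{(P+E)\pi^-}{1+\iota}\quad(t\ge1).\tag{11}$$

This recursion defines a probability density, and normalized label probabilities, for every history. Let $\pi^0$ be its solution for $h=0$. Then $\Delta=\pi-\pi^0$ is the unique solution, vanishing at $t=0$, of

$$\Delta=P\Delta^-+G(\Delta),\qquad G(\Delta)=\big(E\pi^--\iota\,P\pi^-\big)(1+\iota)^{-1}.\tag{12}$$

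*Nominal forgetting.* For $g\in\mathcal B$ of integral zero, put $\|g\|_W=\sup\{\int g\psi:\mathrm{Lip}\,\psi\le1\}$. Then

$$\|g\|_W\le K\|g\|_{\mathcal B},\qquad\|P_{e,a}g\|_W\le\rho\|g\|_W,\qquad\|P_{e,a}g\|_{\mathcal B}\le K\|g\|_W .$$

The second inequality uses contraction of $f$, and the third uses smoothness of $\varphi_a$. Hence any product of $n$ nominal operators satisfies

$$\|P_n\cdots P_1g\|_{\mathcal B}\le K\rho^n\|g\|_{\mathcal B}\qquad\Big(\int g=0\Big).\tag{13}$$

*An algebra of series.* A *series* $F$ assigns to each history $w$ coefficients $F_\kappa(w)$, indexed by the finite words $\kappa$ over $J$. The coefficients are scalars, elements of $\mathcal B$, or operators on $\mathcal B$. Define the complete norm

$$\|F\|_*=\sup_w\sum_\kappa\|F_\kappa(w)\|+\sup_{w\ne w'}\frac{\sum_\kappa\|F_\kappa(w)-F_\kappa(w')\|}{\mathrm{dist}(w,w')},$$

where $w,w'$ have the same length and signals. Multiply series by concatenating words. Then

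$$\|FF'\|_*\le\|F\|_*\|F'\|_*,\qquad\|F^-\|_*\le\gamma^{-1}\|F\|_* .$$

For $\|\theta\|_\infty\le1$, the evaluation $F\mapsto\sum_\kappa\theta_{\kappa_1}\cdots\theta_{\kappa_n}F_\kappa$ converges absolutely and respects products.

By Lemma 2, $E$ is the evaluation of a known series of degree one and norm at most $3\beta$. Both $P$ and $\pi^0$ are series of degree zero and norm at most $K$. For $\pi^0$, the Lipschitz part of this bound follows from (13).

Put $\mathcal MF=PF^-$, and consider series whose coefficients have integral zero. On such coefficients, the product of the last $n$ nominal operators has norm at most $K\rho^n$. It depends only on the last $n$ labels, so its Lipschitz constant is at most $2K\rho^n\gamma^{-n}$. Therefore

$$\|\mathcal M^nF\|_*\le K\rho^n\gamma^{-2n}\|F\|_*=K\rho^{n/2}\|F\|_* .$$

Let $\mathcal U$ be the closed unit ball of $\mathcal B$-valued series with zero constant term and with coefficients of integral zero. For $\Delta\in\mathcal U$, define $\pi=\pi^0+\Delta$, $\iota$ and $G(\Delta)$ by the formulas above, now as series. We have $\|\iota\|_*\le K\beta$.

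For $\beta\le1/K$, the inverse $(1+\iota)^{-1}$ is a convergent geometric series. Every term of $G$ contains a factor $E$. So $G$ has zero constant term, and it has norm and Lipschitz constant at most $K\beta$ on $\mathcal U$. Its coefficients have integral zero, since $\int P\pi^-=1$ for $t\ge1$.

It follows that, for $\beta=1/K$ small enough, the map

$$\Delta\mapsto\sum_{n\ge0}\mathcal M^nG(\Delta)$$

is a contraction of $\mathcal U$. Its fixed point does not depend on $h$ and solves (12) as a series. When $K\eta\le1$, we have $\|\theta\|_2\le1/2$, and evaluation at $\theta$ gives the true filter by uniqueness.

Finally, let $\Phi$ be the scalar series $\log(1+\iota)$. It has no constant term and norm at most $K\beta$. Decreasing $\beta$ to another constant $1/K$ makes this at most $\lambda$, which is (4). Let $I$ be the set of nonempty words and put

$$\Theta_\kappa=\theta_{\kappa_1}\cdots\theta_{\kappa_n}.\tag{14}$$

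Then $\|\Theta\|_\infty\le1/2$ and $\|\Theta\|_2^2=\sum_{n\ge1}\|\theta\|_2^{2n}\le K\eta^2$. Equation (11) becomes (5).

If $h$ does not depend on $x$, then $\iota=\int Eg_0$ for any fixed probability density $g_0\in\mathcal B$. Choose $\|g_0\|_{\mathcal B}\le K$ and use the series $\log(1+\int Eg_0)$, which does not depend on earlier labels. ∎

### C. Proof of Theorem 1

If $\eta$ is too large for Proposition 2, the stated loss is at least one after enlarging $K$, and $\hat r=r$ suffices. Otherwise, use the state mapping of Sec. III, with all initial masks drawn independently from $\Pi_0$. Precision follows from (3).

*A single change of measure.* The log-partition function of one mask coordinate is $-\log(1-t^2)$, up to a constant. Its second derivative is less than $6$ on $[-\frac12,\frac12]$. Hence

$$\mathrm{KL}(\Pi_{\Theta'}\|\Pi_\Theta)\le3\|\Theta'-\Theta\|_2^2 .\tag{15}$$

Compare the real closed loop with an ideal one in which subsystem $i$ has initial masks from $\Pi_{\Theta^i}$ and a nominal first residual. All later transition rules agree. The first residual costs at most $\int h^2\nu\le\eta^2$ in relative entropy. By the chain rule and Pinsker's inequality, the two closed loops differ in total variation by at most

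$$\Big(\tfrac12\sum_i\big(\eta^2+6L\|\Theta^i\|_2^2\big)\Big)^{1/2}\le K\eta\sqrt{NL}.$$

*Replacing the subsystems.* In the ideal loop, replace the outputs $z^N,z^{N-1},\dots,z^1$, in this order, by independent i.i.d. nominal labels. Once the outputs of all $j>i$ have been replaced, the concrete subsystems $j>i$ can be deleted. The rest of the loop then sees subsystem $i$ only through $z^i$, so it is an environment for that subsystem.

By Propositions 1 and 2, the $i$th replacement changes the law of $(\hat x,\hat u)$ by at most $2T\gamma_1^{L-1}$. After all replacements, the $\hat r^i_t$ are independent with laws $\nu^i$, and the abstract loop is nominal. Thus

$$\delta\le K\eta\sqrt{NL}+2NT\gamma_1^{L-1}.$$

Taking $L=\lceil C\log(2NT/\eta)\rceil$ proves (a). For (b), use one mask per subsystem. The replacements are then exact for all time. ∎

### D. Proof of Theorem 2

In this proof, $C$ may depend on the same quantities as $C'$.

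*Estimating the coefficients.* Put $\chi_a=\nu_a\varphi_a/\nu\in[0,1]$. Since $\varphi_ah=\chi_a(p-\nu)/\nu_a$, each coefficient in Lemma 2 is the expectation of a known function of one sample.

Retain the indices with $\max(\langle l\rangle,\langle j\rangle,2^\ell)\le M$. Their number, and the bounds on the corresponding functions, are at most $CM^{c_1}$, where $c_1=c_1(d,m,s)$. Estimate these coefficients by empirical means, and set the others to zero. By (10), $n$ samples give

$$\mathbb E\|\hat\theta-\theta\|_2^2\le C\big(M^{3c_1}/n+M^{-2\min(1,\alpha)}\big)\le Cn^{-c}$$

for $M$ a suitable power of $n$.

Project $\hat\theta$ onto the ball of radius $1/2$, which does not increase the error. On that ball, the map (14) has Lipschitz constant at most $\sum_{j\ge1}j2^{1-j}=4$. The resulting estimate satisfies $\|\hat\Theta\|_\infty\le1/2$ and $\mathbb E\|\hat\Theta-\Theta\|_2^2\le Cn^{-c}$.

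*Restarting the converter.* For $b\ge0$, put

$$T_b=2^{2^b}-2,\qquad\mathcal L_b=\log\frac{N(T_b+2)}\delta\ge2^b\log2 .$$

At time $T_b$, restart each converter with parameter $L_b=\lceil C\mathcal L_b\rceil$. Draw its masks from $\Pi_{\hat\Theta}$, using $\lceil n(T_b)\rceil$ samples. Choose $C$ so that

$$2NT_{b+1}\gamma_1^{L_b-1}\le\delta2^{-b-2}.$$

Condition on all samples, which come from separate experiments. Replace all newly drawn masks, in every period, by masks from the true laws $\Pi_{\Theta^i}$. By (15), the expected relative entropy of this change is at most

$$C\sum_bNL_b\,n(T_b)^{-c}\le\frac{C\delta^2}{C'}\sum_b\frac1{\mathcal L_b}\le\frac{\delta^2}2$$

for $C'$ large enough. The expected total variation cost is therefore at most $\delta/2$.

Now replace the outputs as in Appendix C, applying Proposition 1 in each period conditionally on the past. This costs at most $\sum_b\delta2^{-b-2}=\delta/2$. Precision again follows from (3). Making the first residuals nominal, if necessary, costs at most $\eta\sqrt N$. ∎

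### E. Proof of Theorem 3

Here constants depend on $d,m,s,\rho,\Lambda$. Each nominal mixture satisfies

$$\nu(r)\le C\exp(-c|r|^2),\qquad|\partial^\alpha\nu(r)|\le C(1+|r|)^{|\alpha|}\nu(r),\qquad\nu(tr)\ge c\,\nu(r)\quad(0\le t\le1).$$

These hold for each component and are preserved by mixing. The last follows from log-concavity, because each component's value at zero is at least a constant times its maximum.

Put $R=C\sqrt{1+\log(NT/\eta)}$. We may assume that $\eta R^{k+2}$ is smaller than a fixed constant, since otherwise the claimed loss exceeds one. By (6), we can choose the constant in $R$ so that every true and nominal residual has probability at most $\eta/(NT)$ of lying outside $[-R+1,R-1]^d$.

*Truncating the nominal noise.* Take a smooth function $\chi$, positive on $(-1,1)^d$ and zero elsewhere, whose integer translates sum to one. Define

$$\mu=\frac{(1-\rho)\varepsilon}{4\sqrt d\,R},\qquad A=\{a\in\mathbb Z^d:|\mu a|_\infty\le R\},\qquad\chi_A(r)=\sum_{a\in A}\chi(r/\mu-a).$$

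Let $\nu'=\chi_A\nu/Z$, where $Z$ is the normalizing constant. Write it as the mixture of the normalized functions $\chi(r/\mu-a)\nu(r)$. Their supports have diameter at most $\tau=(1-\rho)\varepsilon/2$.

Because $\mu\le1/R$, the density $\nu$ varies by a bounded factor on each support. The components therefore have $C^k$ norm at most $C\mu^{-d-k}$, and their weights are comparable to $\mu^d\nu(\mu a)$.

Join $a$ to $0$ by rounding $ta$ toward zero as $t$ decreases from one. This gives a simple path of adjacent labels in $A$. By $\nu(tr)\ge c\nu(r)$, all weights on the path are at least a constant times the weight of $a$. Thus Assumptions 1 and 2 hold for the truncated model, with a constant $\Lambda'\le C(R/\varepsilon)^C$.

*Truncating the true noise.* Let $p'=\chi_Ap/Z_p$, with normalizing function $Z_p(x,\omega)$. By (6), $\sup_x\|Z_p(x,\cdot)-Z\|_{C^s}\le C\eta$. Moreover $p'=\nu'(1+h')$, where

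$$h'=\zeta(r)\big((1+h)Z/Z_p-1\big).$$

Here $\zeta$ is a smooth cutoff, equal to one on the support of $\chi_A$ and supported in $[-3R,3R]^d$. Hence $\sup_r[h'](r)\le CR^{k+2}\eta$.

Apply Theorem 1(a) to the truncated model, and define its state mapping arbitrarily once a residual leaves the truncated support. Truncation changes each of the true and nominal closed-loop laws by at most $\eta$ in total variation. It also adds at most $\eta$ to the probability that precision fails. The total loss is at most

$$C(\Lambda')^CR^{k+2}\eta\sqrt{N\log(2NT/\eta)}+3\eta,$$

which has the stated form. ∎

### F. Proof of Corollary 1

Only the values of $h$ at grid inputs $\omega_j$ matter. Choose smooth bumps $0\le b_j\le1$ with disjoint supports, $b_j(\omega_j)=1$, and derivatives of order $n$ bounded by $C_nM^n$. Put

$$\tilde h(x,\omega,r)=\sum_jb_j(\omega)\,h(x,\omega_j,r).$$

This defines valid densities and agrees with $h$ on the grid. It satisfies the original error bound with $s=m$ and with $\eta$ replaced by $C_mM^m\eta$.

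Run the converters with the rounded inputs as signals, and update the abstract states with $\hat u$. The probability estimates are unchanged. The recursion leading to (3) acquires the additional term $\Lambda/M$. ∎

### G. Proof of Theorem 4

Choose a smooth, odd, compactly supported function $g$ that vanishes on $[-1,1]$, satisfies $0\le g\le1$ on $[0,\infty)$, and has $g_0:=\int|g|\nu>0$.

Fix $T'\in\{1,T\}$ and put $n=NT'$. Choose points $\omega_0,\dots,\omega_{T'-1}$ separated by at least $c\,T'^{-1/m}$. Around them choose bumps $0\le b_t\le1$ with disjoint supports and $b_t(\omega_t)=1$, such that every signed sum of the bumps has $C^s$ norm at most $CT'^{s/m}$.

For signs $\sigma^i_t$, define

$$h^i(\omega,r)=a\,g(r)\sum_t\sigma^i_tb_t(\omega),\qquad a=\min\Big\{c\,\eta\,T'^{-s/m},\ \frac1{2\sqrt n}\Big\}.$$

For $c$ small, these errors belong to the class. Let the abstract controller apply $u^i_t=\omega_t$, and consider only the first $T'$ steps. Index the pairs $(i,t)$ by $j=1,\dots,n$.

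Draw the signs independently and uniformly. The residuals $r_j$ are then i.i.d. with law $\nu$. Given the residuals, the signs are independent with means $a\,g(r_j)$. This remains true after conditioning on the abstract states, because the refinement does not know the signs.

Let $y_j\in\{-1,1\}$ be the sign of the abstract state corresponding to $r_j$. Put $v=n^{-1/2}$ and

$$Z=\sin\Big(v\sum_j\sigma_jy_j\Big).$$

If the abstract states had their nominal law for every choice of signs, $Z$ would have mean zero. Definition 1 therefore gives $\mathbb EZ\le2\delta$.

On the other hand,

$$\mathbb E[Z\mid r,y]=\mathrm{Im}\prod_j\big(\cos v+\mathrm i\,a\,g(r_j)y_j\sin v\big).$$

The modulus $M(r)$ of this product lies in $[\cos^nv,1]\subset[\frac12,1]$. Its argument has absolute value at most

$$\phi(r):=\sum_j\arctan\big(a|g(r_j)|\tan v\big),\qquad\frac{av}2\sum_j|g(r_j)|\le\phi(r)\le2a\sqrt n\le1 .$$

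When precision $\varepsilon\le1$ holds, $g(r_j)y_j=|g(r_j)|$ for every $j$, and the argument equals $\phi(r)$. Precision fails with probability at most $\delta$. Using $\sin\phi\ge\phi/2$, we obtain

$$2\delta\ge\mathbb E\big[M\sin\phi\big]-4a\sqrt n\,\delta\ge a\sqrt n\,\Big(\frac{g_0}8-4\delta\Big).$$

Either $\delta\ge g_0/64$, or $\delta\ge g_0a\sqrt n/32$. In both cases,

$$\delta\ge c\min\{1,\eta\sqrt N\,T'^{1/2-s/m}\}.$$

Taking the better of the two values of $T'$ completes the proof. ∎
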